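# The Exact Cost of Unbounded Interactions in Differentiable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods in games slow down as the interactions between the players get stronger. Competitive gradient descent uses second derivatives to remove this dependence, but its guarantees are local. We determine what is possible globally. Suppose the symmetric component of the game Jacobian has eigenvalues in $[\mu,L]$, the Jacobian is $\rho$-Lipschitz, and the equilibrium is within distance $D$. The antisymmetric component may be arbitrarily large. For fixed $L/\mu>1$ and $\rho D/\mu\to\infty$, the optimal number of second-order queries needed to reach Newton's basin is

$$\Big(\frac12+o(1)\Big)\frac{L-\mu}{\mu}\,\ln^2\frac{\rho D}{\mu}.$$

In two-player zero-sum games the constant is $\frac14$. Earlier global bounds that allow arbitrary interactions grow as a power of $\rho D/\mu$.

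The main step is a sharp, dimension-free bound on how fast the antisymmetric component can change from one length scale to the next. It leads to a new algorithm, *competitive leapfrog*. Chaining its extremal examples gives matching lower bounds, even for randomized algorithms that see derivatives of every order.

## 1. Introduction

The learning rate for a single loss is limited by the curvature of that loss. In a game it is also limited by how strongly each player's gradient reacts to the other players. Strong interactions make the dynamics rotate quickly, and they force small steps even when every player faces a well-conditioned problem.

Letcher et al. (2019) analyze such dynamics by splitting the game Jacobian into a symmetric component $S$ and an antisymmetric component $A$. They correct the gradient using $A$ alone, and bound the admissible correction by the spread of the eigenvalues of $S$, which they call the *additive condition number*. This paper applies their decomposition to a question they do not consider, namely the complexity of solving a game when $A$ is not bounded at all. The additive condition number turns out to give the exact leading coefficient.

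### 1.1 Background and problem description

First-order methods cannot avoid paying for the interactions (Azizian et al., 2020; Zhang et al., 2022). Schäfer and Anandkumar (2019) therefore introduced competitive gradient descent (CGD), which solves a linear system built from the mixed second derivatives. They proved local convergence in convex-concave zero-sum games, with a step size that ignores the strength of the interactions. Ma et al. (2021) proved a local result for $n$ players.

As far as we know, the global question has remained open:

> *Is there an algorithm whose global convergence rate depends on the bounds for $S$ but not on the size of $A$? What is the best such rate?*

The difficulty is that $A$ varies. A Jacobian evaluated far from the equilibrium need not describe the interactions along the way.

### 1.2 Outline and summary of main contributions

Write $\kappa=L-\mu$ and $T=\ln(\rho D/\mu)$. The table gives the number of queries needed to come within $\mu/\rho$ of the equilibrium, after which Newton's method converges quadratically. The first two rows are classical and the last two are new.

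| Class of games | Queries, for fixed $L/\mu$ and $T\to\infty$ |
|---|---|
| constant $S$ | $1$ |
| potential ($A\equiv0$) | $O(\sqrt{L/\mu}\;T)$ |
| two-player zero-sum | $(\frac14+o(1))\,\frac\kappa\mu\,T^2$ |
| general-sum | $(\frac12+o(1))\,\frac\kappa\mu\,T^2$ |

**The large-scale structure of games.** Lemma 2 shows that averages of $A$ change by at most $\kappa$ per unit of logarithmic scale, and by at most $\kappa/2$ in zero-sum games. Theorem 3 deduces that one evaluation of $A$ describes a whole ball, with an error logarithmic in the radius.

**Algorithms.** Example 3 shows that, for every step size, CGD has an attracting cycle in some strongly convex-concave game. Competitive leapfrog instead attains the rates in the table (Theorem 6).

**Lower bounds.** Theorem 9 shows that both leading constants are optimal. Corollary 10 shows that the dependence on $\rho$ cannot be removed, even at fixed relative accuracy.

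### 1.3 Related work

The closest global results are of two kinds. When $A$ is constant it can be treated implicitly by a splitting method; see Chen and Wei (2023). When $A$ varies, second-order methods descended from Monteiro and Svaiter (2012) reach Newton's basin in $O((\rho D/\mu)^{2/3})$ steps (Jiang and Mokhtari, 2022). Chen et al. (2025) lower the exponent to $4/7$ for zero-sum games, up to logarithms. These bounds do not use $L$, and all bounds of this kind known to us are powers of $\rho D/\mu$. In the other direction, the second-order lower bound of Arjevani et al. (2019) for minimization does not grow with $D$ once $D$ is large and $L/\mu$ is fixed.

Several of our tools have precedents. John (1961) showed that bounded strain permits only logarithmic variation of rotation, and logarithmic spirals are the classical examples. Our iteration interpolates between the forward-reflected-backward method (Malitsky and Tam, 2020) and the Crank–Nicolson leapfrog scheme. For linear fields, its explicit part is leapfrog with the filter of Asselin (1972). Hiding a chain by a random rotation follows Woodworth and Srebro (2016) and Carmon et al. (2020).

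**Notation.** Norms are Euclidean or operator norms. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants unless stated otherwise.

## 2. The Large-Scale Structure of Games

Player $i$ controls a block $w_i$ of $w\in\mathbb R^d$ and minimizes a loss $\ell_i$. The simultaneous gradient is $\xi=(\nabla_{w_1}\ell_1,\dots,\nabla_{w_n}\ell_n)$. Its Jacobian is $J=S+A$, where $S=\frac12(J+J^\top)$.

**Definition 1 (admissible game).** Fix $0<\mu<L$ and $\rho>0$. A game is *admissible* if, for all $w,w'$,

$$\mu I\preceq S(w)\preceq LI\qquad\text{and}\qquad\|J(w)-J(w')\|\le\rho\|w-w'\|.$$

An admissible field is strongly monotone. It has a unique zero $w^*$, which is the unique Nash equilibrium. An algorithm is given $\mu,L,\rho$ and a bound $\|w^*\|\le D$, and must output a point within $\varepsilon$ of $w^*$. A *query* at $w$ returns $\xi(w)$ and $J(w)$. The dimension is unrestricted.

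In a two-player zero-sum game $\xi=(\nabla_xf,-\nabla_yf)$, so $S$ is block diagonal and $A$ is block off-diagonal. We treat two classes together by setting

$$c=1\ \text{ for general games},\qquad c=\tfrac12\ \text{ for two-player zero-sum games}.$$

Replacing $\xi(w)$ by $\rho\mu^{-2}\xi(\mu w/\rho)$ changes $(\mu,L,\rho,D,\varepsilon)$ into $(1,L/\mu,1,\rho D/\mu,\rho\varepsilon/\mu)$. An admissible game with $\mu=\rho=1$ is called *normalized*.

### 2.1 The Symmetric Component Controls Curvature

Every smooth field satisfies the classical identity

$$\partial_j\partial_k\xi_i=\partial_jS_{ik}+\partial_kS_{ij}-\partial_iS_{jk}.\tag{1}$$

In particular, fields with constant $S$ are affine. Fields with bounded $S$ are nearly affine at each scale. To make this precise, let $\xi_s(w)=\mathbb E\,\xi(w+sg)$ with $g$ standard Gaussian, and let $J_s=S_s+A_s$ be its Jacobian.

**Lemma 1 (smoothing).** *For a normalized game in dimension at most six, and $s,s'>0$:*

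1. $\|\nabla J_s\|\le CL/s$;
2. $\|J_s(w)-J_{s'}(w)\|\le CL\,|\ln(s/s')|$;
3. $\|\xi(w+h)-\xi(w)-J_s(w)h\|\le CLs$ *whenever* $\|h\|\le2s$.

*Proof.* The field grows at most quadratically, so $\xi_s$ is well defined and smooth. Differentiating the Gaussian kernel gives $\|\nabla S_s\|\le CL/s$ and $\|\nabla^2S_s\|\le CL/s^2$. By (1), the same bounds hold for $J_s$. This proves the first claim.

The heat equation $\partial_s\xi_s=s\Delta\xi_s$ now gives $\|\partial_sJ_s\|\le CL/s$ and $\|\partial_s\xi_s\|\le CL$. Integrating yields the second claim and $\|\xi-\xi_s\|\le CLs$. The third claim follows from Taylor's formula for $\xi_s$. ∎

### 2.2 Rotation Across Scales

The constant in the second claim determines the complexity, so we compute it exactly. Fix orthonormal vectors $u,v$ and identify their span with $\mathbb R^2$. In the general case, let $K$ be the unit disc. In the zero-sum case, take $u$ in the first player's space, $v$ in the second player's space, and $K=[-1,1]^2$.

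Let $m(s)$ be the mean of $v^\top Au$ over $sK$. By Green's theorem,

$$m(s)=\frac1{2|K|s}\oint_{\partial K}\langle\xi(sz),dz\rangle.\tag{2}$$

**Lemma 2 (drift of the antisymmetric component).** *In an admissible game, $|s\,m'(s)|\le c\kappa$.*

*Proof.* The differential of $z\mapsto\langle\xi(sz),z\rangle$ integrates to zero around $\partial K$. Hence

$$\oint\langle\xi(sz),dz\rangle=-s\oint\langle J(sz)\,dz,z\rangle.$$

Differentiating (2) and substituting this identity gives

$$s\,m'(s)=\frac1{2|K|}\oint\big(\langle Jz,dz\rangle+\langle J\,dz,z\rangle\big)=\frac1{|K|}\oint\langle S(sz)z,dz\rangle.$$

Since $\oint\langle z,dz\rangle=0$, we may replace $S$ by $S-\frac{\mu+L}2I$, which has norm at most $\kappa/2$.

For the disc the resulting bound is $\frac1\pi\cdot\frac\kappa2\cdot2\pi=\kappa$. In the zero-sum case $u^\top Sv=0$, so each side of the square contributes at most $\frac\kappa2\int_{-1}^1|y|\,dy=\frac\kappa2$. There are four sides and $|K|=4$. ∎

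The next two examples attain these constants. Given a *depth* $\Lambda\ge0$, choose a smooth function $P:\mathbb R\to[0,1]$, supported in $[0,\Lambda+C]$, such that

$$\textstyle\int P=\Lambda\qquad\text{and}\qquad|P'|+|P''|\le2.$$

Convolving $\mathbf 1_{[0,\Lambda]}$ with a fixed, sufficiently wide bump gives such a function. Put $\Pi(\tau)=\int_{-\infty}^\tau P$.

**Example 1 (a vortex).** For $z=(x,y)$, let $V_\Lambda(z)=2\Pi(\ln\|z\|)\,(y,-x)$. The symmetric component of its Jacobian has eigenvalues $\pm P(\ln\|z\|)$.

**Example 2 (a zero-sum vortex).** For $0\le x\le y$, let

$$f_\Lambda(x,y)=xy\,\big(\Pi-\tfrac12P\big)+\tfrac12x^2P,$$

with $\Pi$ and $P$ evaluated at $\ln y$. Extend $f_\Lambda$ to be symmetric in $(x,y)$ and odd in each variable.

On the diagonal both partial derivatives equal $y(\Pi+\frac12P)$. Across the axis $x=0$, the last term extends as $\frac12x|x|P$. Thus $f_\Lambda$ is $C^1$, with piecewise bounded second derivatives. Writing $q=x/y\in[0,1]$, we have

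$$\partial_x^2f_\Lambda=P,\qquad\partial_y^2f_\Lambda=qP+\tfrac12q(1-q)(P'-P'').$$

Both lie in $[-1,1]$, because $q+q(1-q)\le1$. Set $V_\Lambda=(\partial_xf_\Lambda,-\partial_yf_\Lambda)$.

In both examples $V_\Lambda$ is Lipschitz, its symmetric component has norm at most $1$ almost everywhere, and

$$V_\Lambda(z)=0\ \text{ if }\|z\|\le1,\qquad V_\Lambda(z)=2c\Lambda\,(y,-x)\ \text{ if }\|z\|_\infty\ge Ce^\Lambda.\tag{3}$$

### 2.3 One Jacobian Describes a Ball

**Theorem 3.** *Consider a normalized game in any dimension. Let $R\ge1$ and $M\ge0$. For all $w,w'$ within distance $R$ of $w_0$,*

$$\|\xi(w')-\xi(w)-A(w_0)(w'-w)\|\le\big(c\kappa\ln R+CL(1+M)\big)\|w'-w\|+CLRe^{-M}.$$

*Proof.* Translate $w_0$ to $0$. It suffices to bound the inner product of the vector on the left with a unit vector $e$. Restrict $\xi$ to the span of $w,w',e$ and project it onto that span. In the zero-sum case, use the span of both players' components of these vectors. The hypotheses are preserved, so we may assume the dimension is at most six.

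Fix $u,v$ as in Section 2.2. Since $J$ is $1$-Lipschitz, $|m(1)-v^\top A(0)u|\le\sqrt2$. Inserting Lemma 1(3) into (2) gives $|m(2R)-v^\top A_{2R}(0)u|\le CL$. Lemma 2 bounds $|m(2R)-m(1)|$ by $c\kappa\ln(2R)$. Maximizing over $u,v$ yields

$$\|A_{2R}(0)-A(0)\|\le c\kappa\ln R+CL.$$

In the zero-sum case the restricted choice of $u,v$ suffices, since the matrix is block off-diagonal.

Let $s=\|w'-w\|\in(0,2R]$. Parts 1 and 2 of Lemma 1 give $\|J_s(w)-J_{2R}(0)\|\le CL(1+\ln(2R/s))$. Also $\|S_{2R}\|\le L$. By part 3, the quantity to be bounded is therefore at most

$$s\big(c\kappa\ln R+CL+CL\ln(2R/s)\big).$$

Finally, $s\ln(2R/s)=sM+s\ln(2Re^{-M}/s)\le sM+2Re^{-M}$. ∎

## 3. Algorithms

Theorem 3 suggests treating one evaluation of $A$ implicitly and the remainder of the field explicitly. We first check that the usual way of doing so fails.

### 3.1 Competitive Gradient Descent

In a two-player zero-sum game, CGD is the map $w\mapsto w-\eta(I+\eta A(w))^{-1}\xi(w)$.

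**Example 3 (no step size makes CGD globally convergent).** Fix any $\mu<L$, $\rho>0$ and $\eta>0$. Put

$$\bar\mu=\tfrac{\mu+L}2,\qquad q=1-\eta\bar\mu,\qquad\Lambda=\tfrac2{\kappa\eta}.$$

Let $\phi$ be a radial mollification of $f_\Lambda-\Lambda xy$ at radius $\frac12$. It has compact support, equals $-\Lambda xy$ near $0$, and has pure second derivatives in $[-1,1]$. Identify $\mathbb R^2$ with $\mathbb C$, let $p_k=i^kp$, and consider the zero-sum game

$$f(w)=\frac{\bar\mu}2(x^2-y^2)+\frac{1+q}\eta\,xy+\frac\kappa2\sum_{k=0}^3\phi(w-p_k).$$

For large $p$ the four supports are disjoint, so $\mu I\preceq S\preceq LI$.

Near $p_k$ the matrix $\eta A$ is multiplication by $-iq$, and $\eta\xi(p_k)=(1-q-i(1+q))p_k$. So, for small $h$, CGD sends

$$p_k+h\ \longmapsto\ \frac{q+i}{1-iq}\,p_k+\frac q{1-iq}\,h\ =\ p_{k+1}+\frac q{1-iq}\,h.$$

Since $|q|<|1-iq|$, the four points form an attracting cycle. Replacing $f(w)$ by $s^2f(w/s)$ rescales the dynamics and, for large $s$, makes the Jacobian $\rho$-Lipschitz.

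### 3.2 Competitive Leapfrog

Fix an antisymmetric matrix $A_0$, a step size $\eta>0$ and a damping parameter $\gamma\in(0,\frac12]$. Put $a=1-\gamma$ and $v_k=w_{k+1}-w_k$. Starting from $w_1=w_0$, **competitive leapfrog** computes

$$(I+\eta A_0)\,v_k=(\eta A_0-aI)\,v_{k-1}-\eta\big(2\xi(w_k)-\gamma\,\xi(w_{k-1})\big),\qquad k\ge1.\tag{4}$$

The matrix $I+\eta A_0$ is always invertible, and each step needs one new value of $\xi$.

For the analysis, let

$$e_k=w_k-w^*,\quad g_k=\xi(w_k)-A_0e_k,\quad\delta_k=g_k-g_{k-1},\quad p_k=\langle g_k,e_k\rangle,\quad q_k=\langle g_k,v_k\rangle,$$

and define the energy

$$E_k=\tfrac12\|e_{k+1}+ae_k\|^2+\tfrac{1+a^2}4\|v_k\|^2+\eta(1+a)q_k+\eta(1-a^2)p_k.$$

**Lemma 4 (energy balance).** *For $k\ge1$,*

$$E_k-E_{k-1}=-\eta(1+a)^2p_k-\tfrac{1-a^2}4\big(\|v_k\|^2+\|v_{k-1}\|^2\big)-\eta\gamma\langle\delta_k,v_k\rangle+2a\eta\langle\delta_k,v_{k-1}\rangle.$$

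*Proof.* Let $u=e_{k+1}+ae_{k-1}=(1+a)e_k+v_k-av_{k-1}$. Equation (4) reads

$$v_k+av_{k-1}+\eta A_0u+\eta\big((1+a)g_k+\gamma\delta_k\big)=0.$$

Take the inner product with $u$. The term containing $A_0$ vanishes by antisymmetry. The first two terms give

$$\tfrac12\big(\|e_{k+1}+ae_k\|^2-\|e_k+ae_{k-1}\|^2\big)+\tfrac12\big(\|v_k\|^2-a^2\|v_{k-1}\|^2\big).$$

For the last term, use $\langle g_k,v_{k-1}\rangle=q_{k-1}+\langle\delta_k,v_{k-1}\rangle$ and $\langle\delta_k,e_k\rangle=p_k-p_{k-1}-q_{k-1}$. Then $\langle(1+a)g_k+\gamma\delta_k,u\rangle$ equals

$$(1+a)^2p_k+(1+a)(q_k-q_{k-1})+(1-a^2)(p_k-p_{k-1})+\gamma\langle\delta_k,v_k\rangle-2a\langle\delta_k,v_{k-1}\rangle.$$

Collecting terms proves the identity. ∎

The quantities $p_k$ and $\langle\delta_k,v_{k-1}\rangle$ depend only on $S$. The error in $A_0$ enters the balance only through $\langle\delta_k,v_k\rangle$, which carries the small factor $\gamma$.

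### 3.3 Convergence

**Proposition 5.** *Consider a normalized game. Let $\beta\ge48L/\gamma^3$ and $\eta=a/\beta$. Suppose that $\|e_0\|\le r$, that $0\le\sigma\le r$, and that*

$$\|\xi(w')-\xi(w)-A_0(w'-w)\|\le\beta\|w'-w\|+\sigma\tag{5}$$

*on the closed ball of radius $5r/\sqrt\gamma$ about $w^*$. Then, with $\nu=2\eta/(1+2\gamma)$, for all $k\ge0$,*

$$\|e_{k+1}\|^2\le\frac{24}\gamma(1+\nu)^{-k}r^2+\sigma^2.$$

*Proof.* The claimed bound places $w_{k+1}$ in the ball. By induction we may therefore assume that $w_0,\dots,w_k$ lie in it. We use $\eta\le\eta L\le\gamma^3/48$ throughout.

The bounds on $S$ give

$$\|e_k\|^2\le p_k\le L\|e_k\|^2,\qquad\langle\delta_k,v_{k-1}\rangle\le L\|v_{k-1}\|^2,$$

and (5) gives

$$\eta\|g_k\|\le a\|e_k\|+\eta\sigma,\qquad\eta\|\delta_k\|\le a\|v_{k-1}\|+\eta\sigma.$$

Write $X=(1+a)\|e_k\|$ and $Y=\|v_k\|$.

*Dissipation.* We have

$$\eta\gamma|\langle\delta_k,v_k\rangle|\le\tfrac{\gamma a}2\big(Y^2+\|v_{k-1}\|^2\big)+\tfrac{\gamma^2}8Y^2+2\eta^2\sigma^2.$$

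Since $\frac{1-a^2}4-\frac{\gamma a}2=\frac{\gamma^2}4\ge2\eta L$, Lemma 4 implies

$$E_k-E_{k-1}\le-\eta X^2-\tfrac{\gamma^2}8Y^2+2\eta^2\sigma^2.$$

*Upper bound on the energy.* From $e_{k+1}+ae_k=(1+a)e_k+v_k$,

$$E_k\le\tfrac12(X+Y)^2+\tfrac12Y^2+(X+2\eta\sigma)Y+\tfrac\gamma2X^2\le\big(\tfrac12+\gamma\big)X^2+\tfrac3\gamma Y^2+\eta^2\sigma^2.$$

Now $\nu(\frac12+\gamma)=\eta$ and $3\nu/\gamma\le\gamma^2/8$. The last two displays therefore give $(1+\nu)E_k\le E_{k-1}+3\eta^2\sigma^2$. The same holds at all earlier indices, and $E_0\le3r^2$ because $v_0=0$. Hence

$$E_k\le3r^2(1+\nu)^{-k}+3\eta\sigma^2.\tag{6}$$

*Lower bound on the energy.* The definition can be rearranged as

$$E_k=(1+a)\Big[\tfrac12\|e_{k+1}\|^2+\tfrac a2\|e_k\|^2+\eta\langle g_k,e_{k+1}\rangle-a\eta p_k\Big]+\tfrac{\gamma^2}4Y^2.$$

Since $a\le(1-\frac\gamma2)^2$,

$$a\|e_k\|\|e_{k+1}\|\le\tfrac12\big(1-\tfrac\gamma2\big)\big(a\|e_k\|^2+\|e_{k+1}\|^2\big).$$

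Together with $\eta L\le\gamma/4$, this shows that the bracket is at least

$$\tfrac\gamma4\|e_{k+1}\|^2-\eta\sigma\|e_{k+1}\|\ge\tfrac\gamma8\|e_{k+1}\|^2-2\eta^2\sigma^2/\gamma.$$

Thus $E_k\ge\frac\gamma8\|e_{k+1}\|^2-\eta\sigma^2$. Combining this with (6) and $32\eta/\gamma\le1$ completes the induction. ∎

### 3.4 Picking the Parameters

As the iterates approach the equilibrium, the radius in Theorem 3 shrinks and larger steps become possible. We therefore refresh $A_0$ occasionally. Set

$$T=\ln\frac{\rho D}\mu,\qquad t=\ln\frac{\rho\varepsilon}\mu,$$

and let $C_1\ge384$ be a sufficiently large absolute constant.

> **Algorithm 1 (in normalized units).** Set $w=0$. For $\tau=T,\ T-\sqrt T,\ T-2\sqrt T,\dots$, as long as $\tau>t$:
>
> 1. Set $A_0=A(w)$ and $\beta=c\kappa\tau+C_1L(\sqrt T+\ln L)$.
> 2. Set $\gamma=(48L/\beta)^{1/3}$, and take $\eta,\nu$ as in Proposition 5.
> 3. Run $k=\big\lceil(2\sqrt T+\ln(48/\gamma))/\ln(1+\nu)\big\rceil$ steps of (4) from $w_0=w_1=w$.
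> 4. Replace $w$ by $w_{k+1}$.

**Theorem 6 (upper bound).** *Let $\rho D\ge3L$ and $\mu/\rho\le\varepsilon\le D$. In every admissible game with $\|w^*\|\le D$, Algorithm 1 returns a point within $\varepsilon$ of $w^*$ after at most*

$$\frac{c\kappa}{2\mu}\,(T^2-t^2)+O\Big(\frac L\mu\,T\Big(T^{2/3}+\ln\frac L\mu\Big)\Big)$$

*queries. At most $\lceil\sqrt T\rceil$ of them use the Jacobian.*

*Proof.* Normalize, so that $T\ge1+\ln L$. We show that a phase starting within $r=e^\tau$ of $w^*$ ends within $re^{-\sqrt T}$.

Apply Theorem 3 with $R=6r/\sqrt\gamma$ and $M=\sqrt T+\ln(12CL/\sqrt\gamma)$, where $C\ge1$ is the constant of that theorem. The ball of radius $R$ about $w_0$ contains the ball in Proposition 5. The additive error is $\sigma=\frac12re^{-\sqrt T}$, and the slope is at most

$$c\kappa\tau+C'L\big(\sqrt T+\ln L+\ln(1/\gamma)\big),$$

with $C'$ independent of $C_1$. Since $1/\gamma\le\beta/L\le3C_1T$, the slope is at most $\beta$ when $C_1$ is large enough. So (5) holds, and Proposition 5 gives $\|e_{k+1}\|^2\le\frac34r^2e^{-2\sqrt T}$.

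It remains to count queries. We have

$$\frac1{\ln(1+\nu)}\le1+\frac1\nu\le1+\frac\beta2(1+6\gamma),\qquad\gamma\beta=O(LT^{2/3}),\qquad\ln\frac{48}\gamma=O(\ln2T).$$

A phase therefore uses

$$k\le c\kappa\tau\sqrt T+O\big(L\sqrt T\,(T^{2/3}+\ln L)\big)$$

queries. There are at most $\lceil\sqrt T\rceil$ phases, and

$$\sum_\tau\tau\sqrt T\le\int_t^{T+\sqrt T}\tau\,d\tau=\tfrac12(T^2-t^2)+O(T^{3/2}).\qquad∎$$

**Remark 1.** For $\varepsilon<\mu/\rho$, run Algorithm 1 with $t=0$ and then switch to Newton's method. Since $\|J^{-1}\|\le1/\mu$, a Newton step takes an error $e$ to at most $\rho e^2/(2\mu)$. So $\lceil\log_2\log_2(2\mu/(\rho\varepsilon))\rceil$ further queries suffice.

## 4. Lower Bounds

By (3), a vortex is invisible near its center and acts as a strong interaction far from it. We join vortices into a chain that can only be uncovered one link per query. Throughout this section algorithms may be randomized, and a query may return the values and all derivatives of the losses.

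### 4.1 A Single Link

**Lemma 7.** *There is an absolute constant $C_2\ge1$ with the following property. Let $L\ge1$, $0<\kappa'\le L$, $\Lambda\ge0$ and $0\le b\le c\kappa'\Lambda/2$. Put $r=C_2Le^\Lambda$. Then there is a smooth field $G$ on $\mathbb R^2$ such that:*

1. *$G(z)=\kappa'z/4$ for $\|z\|\le2$;*
2. *its Jacobian is bounded and $\frac18$-Lipschitz, with symmetric component between $0$ and $\frac{\kappa'}2I$;*
3. *$G(x,y)=b\,(y,-x)+\frac{\kappa'r}4(1,1)$ whenever $x,y\ge2r$.*

*If $c=\frac12$, then $G$ is the simultaneous gradient of a zero-sum game. If $b=0$, its first component depends only on $x$.*

*Proof.* Let $\Lambda'=2b/(c\kappa')\le\Lambda$, and let $s\ge2$ be a large absolute multiple of $L$. Write $\operatorname{clip}_r$ for the projection onto $[-r,r]^2$, and set

$$G_0(z)=\frac{\kappa'}4\Big(2s\,V_{\Lambda'}\big(z/(2s)\big)+\operatorname{clip}_r(z)\Big).$$

Choose $C_2$ so large that $r\ge2s$ and the first term has the linear form in (3) outside $[-r,r]^2$. Inside the square the clip has Jacobian $I$. Outside it, the vortex has no symmetric component. So the symmetric component for $G_0$ lies between $0$ and $\frac{\kappa'}2I$ almost everywhere.

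Let $G$ be a radial mollification of $G_0$ at radius $s$. Mollification preserves these bounds, affine maps and zero-sum structure, which gives (1) and (3) of the lemma. By identity (1) of Section 2.1, the second derivatives of $G$ have norm at most $C\kappa'/s\le\frac18$. Finally, if $b=0$ then $V_{\Lambda'}=0$. ∎

### 4.2 A Hidden Chain

**Proposition 8.** *Let $\mu=\rho=1$, $\delta\in(0,1]$ and $n\ge2$. Let $z_1^*>\dots>z_n^*>0$. Suppose that the gaps $\theta_j=\ln(z_j^*/z_{j+1}^*)$ are nondecreasing and that*

$$z_{j+1}^*\ge\frac{2C_2L^2}\delta\,e^{\Lambda_j},\qquad\text{where }\Lambda_j=\frac{1+\delta}{c\kappa\theta_j}\quad(1\le j<n).\tag{7}$$

*Consider an algorithm that makes fewer than $k\le n$ queries. There is a smooth, normalized two-player game with $\|w^*\|=\|z^*\|$, zero-sum if $c=\frac12$, on which its error is at least $\frac12\|(z_k^*,\dots,z_n^*)\|$ with probability greater than $\frac12$.*

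*Proof.* **Step 1: a chain with equilibrium $z^*$.** Put $\kappa'=\kappa/(1+\delta/3)$ and $\Lambda_n=0$. Let $r_j=C_2Le^{\Lambda_j}$ and $m_j=\kappa'r_j/4$. By (7), $z_j^*\ge2r_j$ for all $j$, and $z_{j+1}^*\ge2r_j$ for $j<n$. Also $m_{i-1}+m_i\le\delta z_i^*/4$ for $i\ge2$.

Set $b_n=0$, and for $j<n$ define $b_j>0$ by

$$b_jz_j^*z_{j+1}^*=\sum_{i>j}z_i^*\,(z_i^*+m_{i-1}+m_i).\tag{8}$$

Since the gaps are nondecreasing,

$$b_j\le\Big(1+\frac\delta3\Big)\sum_{i\ge0}e^{-(2i+1)\theta_j}\le\frac{1+\delta/3}{2\theta_j}\le\frac{c\kappa'\Lambda_j}2.$$

Lemma 7 thus provides a link $G_j$ with parameters $b_j,\Lambda_j$. Let it act on the coordinates $(z_j,z_{j+1})$ of $\mathbb R^n$. For $j=n$, keep only its first component. With $\mathbf e_1$ the first basis vector, define

$$\tilde\xi(z)=z+\sum_{j=1}^nG_j(z)-F\mathbf e_1.$$

For $i\ge2$, the $i$th component of $\tilde\xi(z^*)$ is

$$z_i^*+b_iz_{i+1}^*-b_{i-1}z_{i-1}^*+m_{i-1}+m_i,$$

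which vanishes by (8). Choose $F$ so that the first component vanishes too.

The odd links act on disjoint coordinates, and so do the even links. Hence the Jacobian of $\tilde\xi$ is $\frac14$-Lipschitz, with symmetric component between $I$ and $(1+\kappa')I$.

**Step 2: losses.** Give the odd coordinates to player 1 and the even coordinates to player 2. Write

$$\tilde\xi(z)=\Big(1+\frac{\kappa'}2\Big)z+\sum_{j=0}^n\Psi_j(z).$$

Here $\Psi_0=-(\kappa'z_1/4+F)\mathbf e_1$. For $j\ge1$, $\Psi_j$ is $G_j$ minus $\kappa'/4$ times the identity on the coordinates of that link.

Each $\Psi_j$ involves at most one coordinate of each player. Integrating each component from $0$ in its own coordinate therefore gives a pair of losses with simultaneous gradient $\Psi_j$. When $c=\frac12$, we take instead the pair of opposite losses vanishing at the origin. In either case, for $j\ge1$, these losses vanish near every point at which the coordinates of link $j$ lie in $[-1,1]$.

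Let $\psi_1,\psi_2$ be the sums of these losses over $j$. The first and second derivatives of the $\Psi_j$ are bounded. So, for a constant $K$ depending on the chain,

$$|\psi_p(z)|\le K(1+\|z\|)^2,\qquad\|\nabla\psi_p(z)\|+\|\nabla^2\psi_p(z)\|\le K(1+\|z\|).\tag{9}$$

**Step 3: embedding.** Let $w=(x,y)\in\mathbb R^N\times\mathbb R^N$. Let $U$ have orthonormal columns $u_1,\dots,u_n$, with the odd ones in the $x$-space and the even ones in the $y$-space.

We fade out the chain at a large radius $Q$, so that distant queries reveal nothing. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi(w)=\chi_0(\ln\|w\|/\ln Q)$, with $\chi(0)=1$. Choose $\zeta\in(0,\frac14]$ such that $(1+\kappa'+\zeta)/(1-\zeta)\le L$, and define

$$\ell_p(w)=\frac1{1-\zeta}\Big[(-1)^{p-1}\Big(1+\frac{\kappa'}2\Big)\frac{\|x\|^2-\|y\|^2}2+\chi(w)\,\psi_p(U^\top w)\Big],\qquad p=1,2.$$

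Consider the Jacobian of the game defined by the brackets. The terms in which $\chi$ is not differentiated have symmetric component between $I$ and $(1+\kappa')I$. The corresponding terms in its derivative have norm at most $\frac14$.

The derivatives of $\chi$ vanish for $\|w\|<\sqrt Q$, and $\|\nabla^i\chi\|\le C\|w\|^{-i}/\ln Q$ for $i=1,2,3$. By (9), all remaining terms tend to zero as $Q\to\infty$, uniformly in $w$, $N$ and $U$. Fix $Q$ so large that they contribute at most $\zeta$ and $\sqrt Q>2\|z^*\|$. The game $(\ell_1,\ell_2)$ is then normalized, and its equilibrium is $Uz^*$.

**Step 4: one link per query.** Draw the odd and even columns of $U$ as independent, uniformly random orthonormal frames. We may assume that the algorithm makes exactly $k-1$ queries. Regard its output as a $k$th point.

Consider a modified run in which query $i$ is answered using only the losses of $\Psi_0,\dots,\Psi_{i-1}$. That answer depends on $U$ only through $u_1,\dots,u_i$. So the $i$th point $\tilde w_i$ of this run depends only on the algorithm's random seed and on $u_1,\dots,u_{i-1}$.

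Conditionally on these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $N-n$. By Chebyshev's inequality, with probability at least $1-n^2Q^2/(N-n)$, every $i\le k$ satisfies

$$\|\tilde w_i\|>Q\qquad\text{or}\qquad|\langle u_j,\tilde w_i\rangle|\le1\ \text{ for all }j\ge i.$$

On this event the omitted losses contribute nothing near any query point. By induction, the modified run coincides with the true run.

If $\|\tilde w_k\|>Q$, the error exceeds $\|z^*\|$. Otherwise its component along each $u_j$ with $j\ge k$ has size at least $z_j^*-1\ge z_j^*/2$. Take $N$ so large that the event has probability greater than $\frac12$. Averaging over $U$ gives a fixed game with the required property. ∎

### 4.3 The Optimal Constant

**Theorem 9 (lower bound).** *Let $\rho D\ge3L$ and $\mu/\rho\le\varepsilon\le D$. Suppose an algorithm returns a point within $\varepsilon$ of $w^*$ with probability at least $\frac12$, in every admissible two-player game with $\|w^*\|\le D$ (every zero-sum one, if $c=\frac12$). Then its worst-case number of queries is at least*

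$$\frac{c\kappa}{2\mu}\,(T^2-t^2)-O\Big(\frac L\mu\,T\ln\frac{2LT}\mu\Big).$$

*Proof.* Normalize, and set

$$\delta=\frac1T,\qquad h=\frac{2(1+\delta)}{c\kappa},\qquad Z=3C_2L^2T\,e^{\sqrt h},\qquad B=\ln\big(ZT\sqrt{2L}\big).$$

Since $1/h\le L$, we have $B/h=O(L\ln(2LT))$. Also $1/h\ge\frac{c\kappa}2(1-1/T)$. It therefore suffices to prove the lower bound $(T^2-t^2-2TB)/h-1$.

We may assume this number is positive. Then $T>B$, and

$$n=1+\Big\lfloor\frac{(T-B)^2-t^2}h\Big\rfloor$$

satisfies $2\le n\le2LT^2$. Define

$$\lambda_j=\sqrt{t^2+(n-j)h},\qquad z_j^*=Ze^{\lambda_j}.$$

The gaps $\theta_j=h/(\lambda_j+\lambda_{j+1})$ increase with $j$. Moreover

$$\Lambda_j=\tfrac12(\lambda_j+\lambda_{j+1})\le\lambda_{j+1}+\sqrt h,$$

so (7) holds. Finally, $\|z^*\|\le\sqrt n\,Ze^{T-B}\le D$ and $z_n^*=Z\varepsilon>2\varepsilon$.

By Proposition 8 with $k=n$, the algorithm needs at least $n\ge(T^2-t^2-2TB)/h$ queries. ∎

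Theorems 6 and 9 with $t=0$ give the last two rows of the table in Section 1.2.

**Corollary 10 (the dependence on $\rho$ is necessary).** *Fix $\mu<L$, $D>0$ and an integer $k\ge1$. If $\rho$ is large enough, no algorithm making fewer than $k$ queries achieves error below $D/6$ with probability at least $\frac12$ in all admissible zero-sum games with $\|w^*\|\le D$.*

*Proof.* Normalize. In Proposition 8, take $\delta=1$, $n=2k$ and $z_j^*$ proportional to $e^{-j/k}$, with $\|z^*\|=\rho D/\mu$. The depths $\Lambda_j$ do not depend on $\rho$, so (7) holds for large $\rho$. The last $k$ coordinates carry a fraction $1/(1+e^2)>\frac19$ of $\|z^*\|^2$. ∎

## 5. Discussion

Arbitrarily strong interactions can be handled globally, but not at a rate depending on $\mu$ and $L$ alone. At a large distance $r$ from the equilibrium, a game can conceal an interaction of strength about $c\kappa\ln(\rho r/\mu)$ from local measurements, and no more. Summing the resulting cost over scales gives the squared logarithm. This term is absent when $A$ vanishes and when $S$ is constant, so it comes from the way the two components constrain each other.

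The results have three limitations.

- They count queries. As in CGD, the linear solves are not charged, and an iterative solver would still be affected by the size of $A$. Algorithm 1 needs one matrix factorization per phase.
- The leading term dominates only when $T$ is large compared with $\ln(L/\mu)$ and $(L/\kappa)^3$. The lower-order constants have not been optimized, and we make no empirical claims.
- The games are unconstrained and strongly monotone. Lemma 2 uses only the spread of the eigenvalues of $S$, so it may also be useful in nonmonotone games.
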